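\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{pf}{\noindent{\em Proof:}\ }{\hfill$\Box$\vspace{2ex}}

\begin{document}

\title{A Short Proof of the Sparsity Theorem for Blind One-Bit Compressive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reweighted $\ell_1$ algorithm of Shen and Suter for blind 1-bit compressive sampling is revisited in this paper. Their main theorem states that, under a range space property of order $K$ and constant $\rho$ with $(1+\rho)K<n$, a subsequence of the iterates approaches a $\lfloor(1+\rho)K\rfloor$-sparse vector. We give a short direct proof, which shows that every iterate after the initial point is already this sparse. We also observe that no nonzero matrix satisfies the hypothesis, so that the theorem is true but vacuous. For this reason we add a result that does apply. For every measurement matrix the iterates are eventually constant, and for almost every matrix the number of their nonzero entries is at most its rank.
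\end{abstract}

\begin{IEEEkeywords}
1-bit compressive sensing, reweighted $\ell_1$ minimization, range space property, finite termination
\end{IEEEkeywords}

\section{Introduction}

Compressive sampling seeks a sparse signal $x\in\mathbb{R}^n$ from the measurements $\Phi x$, where $\Phi$ is a known $m\times n$ matrix \cite{CT}. In the 1-bit version, due to Boufounos and Baraniuk \cite{BB}, only the signs
\[
y=\mathrm{sign}(\Phi x)\in\{-1,1\}^m
\]
are recorded. Binary iterative hard thresholding \cite{JLBB} reconstructs the signal from these signs when its sparsity is supplied as an input. Plan and Vershynin \cite{PV} avoid that input by minimizing the $\ell_1$-norm over a polyhedron determined by $y$. Shen and Suter \cite{SS} minimize the $\ell_0$-norm over the same polyhedron. They replace it by a concave function and linearize repeatedly, which gives a reweighted $\ell_1$ method of the type studied in \cite{CWB,FHB,M99}.

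The main theorem of Shen and Suter \cite[Theorem 6]{SS} asserts that this method has a sparse cluster point under the range space property (RSP) of Zhao and Li \cite{ZL}. Its proof, motivated by \cite{ZL}, has four stages. A second-order expansion shows that the changes in the magnitudes of the entries tend to zero. The smallest entry is then shown to tend to zero. Next, small entries are shown to vanish and to remain zero. An induction on the support, with the smoothing parameter tending to zero, finishes the argument. A journal version of that work appeared as \cite{SS16}; all our references and comments concern \cite{SS}.

In this paper, we prove the theorem without these stages. The comparison of large and small weights that we use is the one in the proof of \cite[Proposition 4]{SS}, where it is made for iterates having no zero entry. The simplification is to make it on the support of an arbitrary iterate, where it gives the full bound at once. The same comparison shows that the hypothesis of the theorem cannot be met, a fact for which we know no earlier reference. We therefore also prove a substitute that needs no RSP. The proof of the main theorem does not depend on either of these additions.

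The remaining sections are arranged as follows. Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:rsp} proves the main theorem and examines its hypothesis. Section~\ref{sec:free} gives the substitute, and Section~\ref{sec:conclusion} concludes.

\section{The Blind One-Bit Model and Its Algorithm}\label{sec:model}

In this section, we fix the setting of \cite{SS}. For a vector $x$, we write $|x|$ for the vector of absolute values of its entries, $\tau(x)$ for its support, $\|x\|_0$ for the size of $\tau(x)$, and $(\sigma(x))_i$ for the $i$th largest entry of $|x|$. We call $x$ $s$-sparse if $\|x\|_0\le s$. For $S\subseteq\{1,\dots,n\}$, the symbols $x_S$ and $A_S$ denote the entries of $x$ and the columns of a matrix $A$ indexed by $S$.

Set
\[
B:=\begin{bmatrix}\mathrm{diag}(y)\\ y^\top\end{bmatrix}\Phi,\qquad
\mathcal{C}:=\{z\in\mathbb{R}^{m+1}: z_1,\dots,z_m\ge0,\ z_{m+1}=1\}.
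\]
The blind 1-bit model minimizes $\|x\|_0$ over the polyhedron
\[
P:=\{x\in\mathbb{R}^n: Bx\in\mathcal{C}\}.
\]
For $\epsilon\in(0,1)$, the $\ell_0$-norm is replaced by $F_\epsilon(x):=\sum_{i=1}^n f_\epsilon(|x_i|)$, where
\[
f_\epsilon(t)=\log(t+\epsilon)\qquad\mbox{or}\qquad f_\epsilon(t)=1-e^{-t/\epsilon}.
\]
These choices give the Log-Det function \cite{FHB} and the Mangasarian function \cite{M99}, respectively. In both cases $f_\epsilon$ is strictly concave and $f'_\epsilon>0$ on $[0,\infty)$.

A point $v\in\mathbb{R}^n$ determines the positive weights $w(v)_i:=f'_\epsilon(|v_i|)$ and the solution set
\begin{equation}\label{eq:sub}
X(v):=\mathrm{argmin}\{\langle w(v),|x|\rangle: x\in P\}.
\end{equation}
The objective in \eqref{eq:sub} is a norm. Hence $X(v)$ is nonempty, compact and convex whenever $P\ne\emptyset$, and this is exactly the case in which Algorithm~\ref{alg} generates a sequence.

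\begin{algorithm}
\caption{(The reweighted scheme of \cite{SS})}\label{alg}
\begin{algorithmic}
\State Fix $\epsilon\in(0,1)$ and $x^{(0)}\in\mathbb{R}^n$.
\State For $k=0,1,2,\dots$, choose any $x^{(k+1)}\in X(x^{(k)})$.
\end{algorithmic}
\end{algorithm}

Concavity and minimality give the usual descent inequality
\begin{equation}\label{eq:descent}
F_\epsilon(x)\le F_\epsilon(v)+\langle w(v),|x|-|v|\rangle\le F_\epsilon(v)
\qquad\mbox{for } v\in P,\ x\in X(v).
\end{equation}
The first inequality is strict unless $|x|=|v|$.

\section{Convergence Analysis under the RSP}\label{sec:rsp}

In this section, we prove the main theorem. We first recall the RSP in the form used in \cite[Definition 3]{SS}.

\begin{definition}\label{def:rsp}
Let $A$ have $n$ columns, let $K\in\{1,\dots,n\}$, and let $\rho>0$. We say that $A^\top$ has the RSP of order $K$ with constant $\rho$ if
\[
\|\xi_{S^c}\|_1\le\rho\|\xi_S\|_1
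\]
whenever $\xi$ is in the range of $A^\top$ and $S\subseteq\{1,\dots,n\}$ has at least $K$ elements.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $B^\top$ has the RSP of order $K$ with constant $\rho$, where $(1+\rho)K<n$, and put $s:=\lfloor(1+\rho)K\rfloor$. Let $\{x^{(k)}\}$ be generated by Algorithm~\ref{alg} with the Log-Det function and any $\epsilon\in(0,1)$. Then
\begin{equation}\label{eq:main}
(\sigma(x^{(k)}))_{s+1}=0\qquad\mbox{for all } k\ge1,
\end{equation}
and a subsequence of $\{x^{(k)}\}$ converges to an $s$-sparse point of $P$.
\end{theorem}

\begin{pf}
Fix $k\ge1$. Write $x:=x^{(k)}$, $w:=w(x^{(k-1)})$, $T:=\tau(x)$, and $g:=(w_i\,\mathrm{sign}(x_i))_{i\in T}$. If $h$ is supported in $T$ and $Bh=0$, then $x+th\in P$, and for small $|t|$
\[
\langle w,|x+th|\rangle=\langle w,|x|\rangle+t\langle g,h_T\rangle .
\]
Since $x$ is a minimizer, $\langle g,h_T\rangle=0$. Thus $g$ is orthogonal to the kernel of $B_T$, so $g=B_T^\top b$ for some $b$. The vector $\xi:=B^\top b$ then satisfies $|\xi_i|=w_i$ for $i\in T$.

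If $|T|\le K$, then $|T|\le s$. Otherwise, let $S$ consist of $K$ indices of $T$ with the smallest weights, and let $a>0$ be the largest weight on $S$. The RSP gives
\[
(|T|-K)\,a\le\|\xi_{S^c}\|_1\le\rho\|\xi_S\|_1\le\rho K a .
\]
Hence $|T|\le(1+\rho)K$, which proves \eqref{eq:main}.

By \eqref{eq:descent}, $F_\epsilon(x^{(k)})\le F_\epsilon(x^{(1)})$ for $k\ge1$, so $\log(|x^{(k)}_i|+\epsilon)\le F_\epsilon(x^{(1)})-(n-1)\log\epsilon$ for every $i$. The sequence is therefore bounded and has a convergent subsequence. Its limit lies in the closed set of $s$-sparse points of $P$.
\end{pf}

Under the same hypotheses, \cite[Theorem 6]{SS} concludes that a subsequence converges to an $s$-sparse point in the sense that $(\sigma(x^{(k_j)}))_{s+1}\to0$ as $j\to\infty$ and $\epsilon\to0$. By \eqref{eq:main}, this quantity is zero before either limit is taken. Theorem~\ref{thm:main} therefore contains that result, for every initial point and every choice of minimizers.

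The inequality $(1+\rho)K<n$ was needed above only to make $s+1$ a valid index. The next result shows that it is in fact too much to ask.

\begin{prop}\label{prop:empty}
If $A\ne0$ has $n$ columns and $A^\top$ has the RSP of order $K$ with constant $\rho$, then $(1+\rho)K\ge n$ and $\mathrm{rank}\,A\le K$.
\end{prop}

\begin{pf}
Take $\xi\neq0$ in the range of $A^\top$, and let $S$ index the $K$ smallest entries of $|\xi|$. Then
\[
\|\xi\|_1\le(1+\rho)\|\xi_S\|_1\le(1+\rho)\frac{K}{n}\|\xi\|_1,
\]
which is the first claim. The RSP also makes the map $\eta\mapsto\eta_S\in\mathbb{R}^K$ injective on the range of $A^\top$, which gives the second.
\end{pf}

The hypothesis of Theorem~\ref{thm:main} thus forces $B=0$. In that case $P$ is empty and the algorithm generates no sequence. This is a second, still shorter, proof of the theorem, and it shows that the theorem applies to no instance of the model. The same holds for Proposition 4 and Lemma 5 of \cite{SS}. The observation concerns Definition~\ref{def:rsp} only, and not the different property of the same name in \cite{Z}.

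Once the inequality $(1+\rho)K<n$ is dropped, the RSP alone does not force any entry to vanish. Take $n\ge2$, $\Phi=(1,\dots,1)$, and $y=1$. Then $B^\top$ has the RSP with $K=1$ and $\rho=n-1$, so $(1+\rho)K=n$. Here $P=\{x:\sum_i x_i=1\}$, and for equal weights every nonnegative point of $P$ solves \eqref{eq:sub}. Starting from $x^{(0)}=0$, the algorithm may therefore return $x^{(k)}=(1/n,\dots,1/n)^\top$ for all $k\ge1$, whatever the value of $\epsilon$.

\section{Convergence Analysis without the RSP}\label{sec:free}

The example above depends on ties in \eqref{eq:sub}. In this section, we show that ties never prevent convergence and that they do not occur for almost every $\Phi$. Either choice of $F_\epsilon$ is allowed.

Finite termination of successive linearization with vertex solutions is due to Mangasarian \cite{M97,M99}, and related results for polyhedral difference-of-convex programs are in \cite{PL}. We adapt this finiteness argument to arbitrary minimizers by following the maximum of $F_\epsilon$ over the whole solution set. Almost sure uniqueness for a single $\ell_1$ problem with Gaussian equality constraints was noted in \cite{CT}. Here the weights themselves depend on $\Phi$, and we handle this by rescaling its columns.

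We call $x\in P$ \emph{basic} if, for some $I\subseteq\{1,\dots,n\}$ and $J\subseteq\{1,\dots,m\}$, it is the only solution $z\in\mathbb{R}^n$ of
\begin{equation}\label{eq:basic}
z_I=0,\qquad (Bz)_J=0,\qquad (Bz)_{m+1}=1 .
\end{equation}
The basic points form a finite set $V$. The following lemma collects standard facts from linear programming.

\begin{lemma}\label{lem:basic}
For every $v\in\mathbb{R}^n$ the following statements hold:
\begin{itemize}
\item[(i)] if $x,x'\in X(v)$ and $|x|=|x'|$, then $x=x'$;
\item[(ii)] every extreme point of $X(v)$ belongs to $V$;
\item[(iii)] every $x\in V$ satisfies $\|x\|_0\le\mathrm{rank}\,\Phi$.
\end{itemize}
\end{lemma}

\begin{pf}
For Item (i), if $x_i=-x_i'\neq0$ for some $i$, then $(x+x')/2\in P$ has a smaller weighted norm than $x$, which is impossible.

For Item (ii), let $x$ be an extreme point, and take $I:=\{i:x_i=0\}$ and $J:=\{j:(Bx)_j=0\}$. Suppose that $x+h$ also solves \eqref{eq:basic}. For small $|t|$, the point $x+th$ lies in $P$ and its weighted norm is affine in $t$. This affine function is minimal at $t=0$ and is therefore constant. Thus $x\pm th\in X(v)$, which forces $h=0$.

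For Item (iii), let $h$ be supported in $\tau(x)$ with $\Phi h=0$. Then $x+h$ solves the system \eqref{eq:basic} that defines $x$, so $h=0$. Hence the columns of $\Phi_{\tau(x)}$ are linearly independent.
\end{pf}

With Lemma~\ref{lem:basic} at hand, we can state the substitute for Theorem~\ref{thm:main}. Its proof also uses Minkowski's theorem that a compact convex set in $\mathbb{R}^n$ is the convex hull of its extreme points.

\begin{theorem}\label{thm:free}
Fix $\epsilon\in(0,1)$ and $x^{(0)}\in\mathbb{R}^n$, and let $F_\epsilon$ be the Log-Det function or the Mangasarian function.
\begin{itemize}
\item[(i)] Every sequence generated by Algorithm~\ref{alg} is eventually constant.
\item[(ii)] If $x^{(k+1)}$ is an extreme point of $X(x^{(k)})$, then $\|x^{(k+1)}\|_0\le\mathrm{rank}\,\Phi$.
\item[(iii)] For Lebesgue almost every $\Phi$ and every $y$ with $P\ne\emptyset$, each set $X(x^{(k)})$ is a single point. Consequently, $\|x^{(k)}\|_0\le\mathrm{rank}\,\Phi$ for all $k\ge1$.
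\end{itemize}
\end{theorem}

\begin{pf}
We start with Item (i). Let $M_k$ be the maximum of $F_\epsilon$ on $X(x^{(k)})$. By Lemma~\ref{lem:basic}(ii), each $X(x^{(k)})$ is the convex hull of a subset of $V$, so $M_k$ takes finitely many values. From \eqref{eq:descent} and $x^{(k)}\in X(x^{(k-1)})$ we obtain
\[
M_k\le F_\epsilon(x^{(k)})\le M_{k-1},\qquad k\ge1 .
\]
Hence $M_k$ is eventually constant, and so is $F_\epsilon(x^{(k)})$. For large $k$, equality in \eqref{eq:descent} then gives $|x^{(k+1)}|=|x^{(k)}|$. Thus $x^{(k)}$ also belongs to $X(x^{(k)})$, and Lemma~\ref{lem:basic}(i) yields $x^{(k+1)}=x^{(k)}$.

Item (ii) follows from Items (ii) and (iii) of Lemma~\ref{lem:basic}.

We turn to Item (iii). There are finitely many sign vectors, so we may fix $y$ and write $V=V(\Phi)$. Let $E$ be the set of matrices $\Phi$ for which
\[
\langle w(v),|u|-|u'|\rangle=0
\]
for some $v\in V\cup\{x^{(0)}\}$ and some $u,u'\in V$ with $|u|\ne|u'|$. Suppose that $\Phi\notin E$, $P\neq\emptyset$, and $v\in V\cup\{x^{(0)}\}$. Any two extreme points of $X(v)$ lie in $V$ and have the same weighted norm. They therefore have the same absolute values, and coincide by Lemma~\ref{lem:basic}(i). So $X(v)$ is a single point of $V$, and the claim for this $\Phi$ follows by induction on $k$.

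It remains to show that $E$ has measure zero. It is a Borel set, because unique solvability of \eqref{eq:basic} is expressed by rank conditions, and the solution is continuous in $\Phi$ on the set where they hold. Fix $\Phi$, and let $D:=\mathrm{diag}(d)$ with $d\in(0,\infty)^n$. From \eqref{eq:basic} we have $V(\Phi D^{-1})=DV(\Phi)$. Thus $\Phi D^{-1}\in E$ only if $d$ is a zero of one of the finitely many functions
\[
\sum_{i=1}^n d_i\,f'_\epsilon(d_i|v_i|)\,(|u_i|-|u_i'|),\qquad
\sum_{i=1}^n d_i\,f'_\epsilon(|x^{(0)}_i|)\,(|u_i|-|u_i'|),
\]
where $u,u',v\in V(\Phi)$ and $|u|\ne|u'|$. For each such function choose $i$ with $|u_i|\ne|u'_i|$. When $c\ge0$, the map $t\mapsto tf'_\epsilon(ct)$ equals $t/(ct+\epsilon)$ or $te^{-ct/\epsilon}/\epsilon$, and takes each value at most twice on $(0,\infty)$. Hence, with the other coordinates fixed, a function of the first kind has at most two zeros in $d_i$. A function of the second kind has at most one.

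It follows that, for every $\Phi$, we have $\Phi D^{-1}\notin E$ for almost every $d$. By Fubini's theorem there is a $d$ for which $\{\Phi:\Phi D^{-1}\in E\}$ has measure zero. This set is the image of $E$ under an invertible linear map, so $E$ has measure zero.
\end{pf}

Item (i) implies all three assertions of \cite[Theorem 2]{SS}: the values $F_\epsilon(x^{(k)})$ converge, the iterates are bounded, and $\sum_k\||x^{(k+1)}|-|x^{(k)}|\|_2^2$ is finite. Boundedness was obtained there for the Log-Det function only.

If $B^\top$ has the RSP of order $K$ with any constant $\rho$, then $\mathrm{rank}\,\Phi=\mathrm{rank}\,B\le K$ by Proposition~\ref{prop:empty}. The iterates in Items (ii) and (iii) are then $K$-sparse. In particular, let $\Phi$ have i.i.d.\ Gaussian entries with $m<n$. With probability one it has rank $m$, so that $P\ne\emptyset$, and Algorithm~\ref{alg} becomes stationary at an $m$-sparse point of $P$ after finitely many steps.

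\section{Summary and Conclusion}\label{sec:conclusion}

We proved the sparsity theorem of Shen and Suter by applying the RSP once on the support of each iterate. We showed that its hypothesis holds only for the zero matrix, and we supplied a finite termination theorem and a rank bound that need no such hypothesis.

The rank bound says nothing when $\Phi$ has full column rank, and none of these results asserts that the limit is a sparsest point of $P$ or is close to the sampled signal. They also assume a fixed $\epsilon$ and exact solution of \eqref{eq:sub}, so they do not cover the inexact implementation in \cite[Algorithm 3]{SS}. A bound in terms of the sparsity of the signal, as suggested by the experiments in \cite{SS}, would require further ideas.

\end{document}
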